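# Semidefinite Sensing for Blind Beamforming: How Far Can Incoherence Be Relaxed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind beamforming configures a binary reconfigurable intelligent surface (RIS) from received power alone. Dinh-Van, Tran and Higgins do this by learning a low-rank positive semidefinite (PSD) quadratic model from Rademacher probes, under an incoherence assumption. We ask how far that assumption can be relaxed for *semidefinite sensing* (PhaseLift), which fits a PSD matrix with no rank constraint. For a nonzero $n\times n$ PSD matrix, let $\Gamma$ be the squared Frobenius distance from the identity to the correlation matrices that annihilate it. We prove that $O(n\min\{\Gamma,n\})$ noiseless probes suffice to learn the model as a function on the hypercube. Semidefinite sensing needs this many for every matrix with $\Gamma\ge C\ln^2 n$, and an example shows that this restriction cannot be dropped.

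Two consequences follow. First, $O(rn)$ probes recover every rank-$r$ PSD matrix of coherence at most $1/2$, and the constant $1/2$ is optimal. Second, suppose that the $N$ reflected paths are well spread and that the background channel has $K\ge C\ln N$ times their total power. Then semidefinite sensing needs $\Theta(N\min\{K^2,N\})$ probes, while one extra reading of the background power reduces this to $O(N)$.

## I. Introduction

A binary RIS applies a sign to each of $N$ reflected paths. Commodity receivers report power but not phase, so the signs must be chosen from power readings. The received signal-to-noise ratio (SNR) is quadratic in the signs. The algorithm BORN [1] learns this quadratic model from uniformly random configurations and then maximizes it.

The obstacle is that $x_j^2=1$, so the readings see the diagonal of the coefficient matrix only through its trace. The analysis in [1] assumes that the error of every iterate is incoherent. It then recovers a rank-$r$ model to relative accuracy $\varepsilon$ from $O(r^3\delta^{-2}N\log N\log(1/\varepsilon))$ samples, where $1/\delta$ is a condition number.

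This raises two questions. *(1) What is the weakest coherence bound that permits recovery? (2) What does sensing cost when that bound fails?* We answer the first for PSD models. We answer the second, matrix by matrix, for the standard semidefinite relaxation.

### A. Contributions

- We prove a lower bound of order $n\min\{\Gamma,n\}$ for semidefinite sensing of each PSD matrix with $\Gamma\ge C\ln^2n$, with or without trace minimization. An upper bound of the same order holds for all nonzero PSD matrices. In rank one we evaluate $\Gamma$ within a constant factor.
- For noiseless PSD models, we replace the assumption of [1] by coherence at most $1/2$ for the true matrix alone, and reduce the sample count to $O(rN)$. Above $1/2$, no method recovers every matrix.
- For well-spread RIS channels, we determine the cost of a strong background path whose power is not measured. Well below the sample threshold, and for $\ln N\ll K\ll N$, some PSD model fits all the readings but leads to a vanishing fraction of the optimal SNR.
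- Our main tool is an interpolation lemma. It shows that arbitrary values at up to $cn^2$ Rademacher probes are matched by a zero-diagonal matrix of small spectral norm, with no logarithmic loss.

### B. Related Works

Blind beamforming by conditional sample means is analyzed in [2]. Once the channel is known, the best binary configuration can be computed efficiently [3]. A PSD matrix is fitted to RIS power readings in [4], together with a rank-reducing objective.

For Gaussian probes, semidefinite programs recover all rank-$r$ PSD matrices from $O(rn)$ samples [5], [6]. Heavy-tailed probes are treated in [7]. No such guarantee is possible for Rademacher probes. Krahmer and Liu [8] proved that PhaseLift still recovers $uu^\top$ from $O(n)$ samples when $\|u\|_\infty\le\mu\|u\|_2$, for some constant $\mu$. They asked for necessary and sufficient conditions for phase retrieval. Krahmer and Stöger [9] obtained $\mu=1/81$, and McRae [10] proved a nonconvex counterpart, again in rank one.

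Those three papers cover general sub-Gaussian probes and bound the matrix error under noise, which we do not attempt. For noiseless Rademacher probes we obtain the optimal constant $\mu=1/\sqrt2$, its extension to every rank, and the sample complexity beyond it.

The closest earlier work is that of Saunderson, Chandrasekaran, Parrilo and Willsky [11], where *all* off-diagonal entries are known. In our notation, they show that minimum trace factor analysis succeeds exactly when $\Gamma<\infty$. They also show that coherence below $1/2$ is sufficient and that this constant is optimal. The rank-one criterion goes back to [12]. We take from [11] the use of correlation matrices as certificates and the form of the certificate in Proposition 1(a). What is new is that the *size* of the best certificate controls the number of probes, from above and from below.

Our upper bound uses Mendelson's small-ball method [13]. The interpolation lemma is a matrix analogue of the quotient property in compressed sensing [14], [15]. Its proof borrows the split into sparse and spread vectors from [14]. Fitting an ellipsoid to $cn^2$ Gaussian points [16] is a related problem with one particular right-hand side.

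*Organization.* Section II sets up the problem, Section III states the results and supporting lemmas, and Section IV concludes. Proofs are in the Appendix.

*Notations.* The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The matrix $M^\circ$ is $M$ with its diagonal set to zero. The vector $\lambda_J$ agrees with $\lambda$ on $J$ and vanishes elsewhere. The letters $c,C$ denote positive universal constants that may change from line to line.

## II. System Model and Problem Formulation

### A. Signal Model

Let $h_0$ be the background channel and $h_1,\dots,h_N$ the reflected channels, scaled to absorb the transmit and noise powers. Put $v_j=(\operatorname{Re}h_j,\operatorname{Im}h_j)^\top$ and $V=[v_1,\dots,v_N]$. The SNR of a configuration is

$$s(x)=\Big|\sum_{j=0}^Nh_jx_j\Big|^2=x^\top M_\star x,\qquad M_\star=[v_0,V]^\top[v_0,V].\tag{1}$$

Physically $x_0=1$. Since $s(-x)=s(x)$, we may treat a random configuration as uniform on $\{\pm1\}^n$, where $n=N+1$.

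The protocol of [1] also measures $\mathtt{SNR}_0=|h_0|^2$ and subtracts it. This leaves

$$y(x)=x^\top A_\star x+w_\star^\top x,\qquad x\in\{\pm1\}^N,\tag{2}$$

with $A_\star=V^\top V$ and $w_\star=2V^\top v_0$.

### B. Problem Formulation

From now on $M_\star$ is any nonzero $n\times n$ PSD matrix, unless we refer to (1). The probes $x_1,\dots,x_m$ are independent and uniform on $\{\pm1\}^n$.

A matrix $M$ is *consistent* if $M\succeq0$ and $x_t^\top Mx_t=x_t^\top M_\star x_t$ for all $t$. Semidefinite sensing *succeeds* if every consistent matrix defines the same function on $\{\pm1\}^n$ as $M_\star$. This is all that beamforming requires. We measure errors by

$$\|\Delta\|_{L_2}^2=\mathbb E\,(x^\top\Delta x)^2=2\|\Delta^\circ\|_F^2+(\operatorname{tr}\Delta)^2 .$$

## III. Theoretical Analysis

### A. Definitions

**Definition 1 (Coherence).** The coherence of a matrix is the largest diagonal entry of the orthogonal projection onto its range. It equals $\mu_0r/N$ in the notation of [1].

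**Definition 2 (Certificate cost).** Let

$$\mathcal F(M_\star)=\{Y\succeq0:\ Y_{ii}=1\text{ for all }i,\ YM_\star=0\},\qquad \Gamma(M_\star)=\min_{Y\in\mathcal F(M_\star)}\|Y-I\|_F^2 .$$

We set $\Gamma=\infty$ if $\mathcal F$ is empty. The cost depends only on the range of $M_\star$, so no condition number is involved.

**Proposition 1 (Values of the cost).**

(a) If $M_\star$ has rank $r$, then $\Gamma\ge r$. If its coherence is at most $1/2$, then $\Gamma\le4r$.

(b) Let $M_\star=uu^\top$ with $|u_1|=\|u\|_\infty$, and put

$$k(u)=\min\{\|z\|_2^2:\ z\perp u,\ z_1=1,\ \|z\|_\infty\le1\}\in[1,\infty].$$

Then $k(u)^2/4\le\Gamma\le4k(u)^2$.

*Proof.* See Appendix A.

### B. The Analysis of Sample Complexity

**Theorem 1 (Upper bound).** Let $R\ge1$ and $m\ge CRn$. With probability at least $1-e^{-cm}$, for all $M_\star$ with $\min\{\Gamma(M_\star),n\}\le R$ and all $M\succeq0$,

$$\frac1m\sum_{t=1}^m\big|x_t^\top(M-M_\star)x_t\big|\ge c\,\|M-M_\star\|_{L_2}.\tag{3}$$

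In particular, semidefinite sensing succeeds. If also $\Gamma(M_\star)<\infty$, then $M_\star$ is the only consistent matrix.

*Proof.* See Appendix C.

Our main result is the converse.

**Theorem 2 (Lower bound).** Fix $M_\star$ with $\Gamma(M_\star)\ge C\ln^2n$, and let $m\le cn\min\{\Gamma(M_\star),n\}$. With probability at least $1-C/n$, some consistent matrix is positive definite and has smaller trace than $M_\star$. In that event semidefinite sensing fails, and every consistent matrix of minimum trace defines the wrong function.

*Proof.* See Appendix E.

**Proposition 2 (The logarithmic condition is needed).** For all large $n$ there is a rank-one $M_\star$ with $\Gamma\ge c\ln^2n$ for which semidefinite sensing succeeds from $Cn$ probes, with probability $1-o(1)$.

*Proof.* See Appendix C.

**Remark 1 (On the remaining range).** If $m<n$, take $z\ne0$ orthogonal to all probes. Then $M_\star+zz^\top$ is consistent and defines a different function. So Theorem 1 is within a factor $O(\ln^2n)$ of optimal for every $M_\star$.

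**Remark 2 (On noise).** Suppose that the readings have mean absolute error $\nu$. By (3), a least-absolute-deviation PSD fit has $L_2$ error $O(\nu)$. Since $|x^\top\Delta x|\le2n\|\Delta\|_{L_2}$ on the hypercube, its maximizers have suboptimality gap $O(n\nu)$.

### C. Consequences for Blind Beamforming

**Corollary 1 (The limit of incoherence).**

(a) Let $r\ge1$ and $m\ge CrN$. With probability at least $1-e^{-cm}$, the following holds for every model (2) in which $A_\star\succeq0$ has rank at most $r$ and coherence at most $1/2$, and $w_\star$ is arbitrary. The only pair $(A,w)$ with $A\succeq0$ that matches the noiseless readings is $(A_\star,w_\star)$.

(b) For every $\ell\in(1/2,1)$ and $n\ge2$, two distinct rank-one PSD matrices of coherence $\ell$ define the same function. For these matrices, semidefinite sensing fails on every set of at most $\binom n2$ probes.

*Proof.* See Appendix C.

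**Remark 3 (On the order $rN$).** For $r<N/2$, the class in (a) contains an open subset of a manifold of dimension $rN-\binom r2$. By invariance of domain, no method can recover the whole class from fewer readings.

For the RIS we use the following condition on the reflected paths.

**Assumption 1 (Well-spread paths).** With $S=\sum_{j\ge1}|h_j|^2>0$,

$$VV^\top\succeq\frac S4I,\qquad \max_{j\ge1}|h_j|^2\le\frac{S}{8\sqrt N},\qquad\Big(\sum_{j\ge1}|h_j|\Big)^2\ge\frac{NS}2 .$$

The product-Rayleigh channels simulated in [1] satisfy this with probability tending to one. They are circularly symmetric, have finite fourth moments, and satisfy $(\mathbb E|h_j|)^2/\mathbb E|h_j|^2=\pi^2/16>1/2$.

**Theorem 3 (Cost of a strong background channel).** Consider (1) under Assumption 1, and let $K=|h_0|^2/S$.

(a) If $m\ge CN\min\{1+K^2,N\}$, semidefinite sensing succeeds with probability at least $1-e^{-cm}$.

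(b) If $K\ge C\ln N$ and $m\le cN\min\{K^2,N\}$, it fails with probability at least $1-C/N$.

(c) Let $0<K\le N$ and $m\le cN^2$. With probability at least $1-C/N$, there is a consistent matrix with the correct trace whose maximizers $\hat x$ over the hypercube all satisfy

$$\frac{s(\hat x)}{\max_xs(x)}\le C\left(\sqrt{\frac m{NK^2}}+\frac{\ln N}K+\frac KN\right).\tag{4}$$

(d) If $\mathtt{SNR}_0$ is measured and the constraint $M_{00}=\mathtt{SNR}_0$ is imposed, then $m\ge CN$ probes recover $M_\star$ for every $K$, with probability at least $1-e^{-cm}$.

*Proof.* See Appendix F.

**Remark 4 (On the background reading).** Voting methods degrade when the background is weak [1], whereas semidefinite sensing degrades when it is strong. For this method, the single reading of $\mathtt{SNR}_0$ in the protocol of [1] saves a factor of order $\min\{K^2,N\}$ when $K\ge C\ln N$. Large $K$ is not unusual: the nominal path losses in the simulations of [1] give $K\approx10^4/N$.

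### D. Supporting Analysis

The upper bound has two steps. A cheap certificate forces the off-diagonal error to have small nuclear norm (Lemma 1), and few probes detect every such error (Lemma 2).

**Lemma 1.** Let $\Delta$ be symmetric.

(a) If $\Delta=L+T$ with $\operatorname{rank}L\le k$, then $\|\Delta^\circ\|_*\le2\sqrt{2k}\,\|\Delta^\circ\|_F+2\|T\|_*$.

(b) Let $Y\succeq0$ and $\|Y-I\|_F^2\le R$. Suppose that $\Delta$ is PSD on the range of $Y$ and that $\langle Y,\Delta\rangle\le2\sqrt R\,\|\Delta\|_{L_2}$. Then

$$\|\Delta^\circ\|_*\le16\sqrt R\,\|\Delta\|_{L_2}.\tag{5}$$

**Lemma 2.** Let $R\ge1$ and $m\ge CRn$. With probability at least $1-e^{-cm}$, every symmetric $\Delta$ satisfying (5) has $\frac1m\sum_t|x_t^\top\Delta x_t|\ge c\|\Delta\|_{L_2}$.

*Proofs.* See Appendix B.

**Remark 5 (On the scope of the lower bound).** By Lemmas 1(a) and 2, $O(rn)$ probes always determine the function among matrices of rank at most $r$. Theorem 2 therefore measures the price of the convex relaxation. It does not apply to rank-constrained methods such as BORN itself.

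For the lower bound, we cancel the readings of a perturbation by a matrix of small spectral norm.

**Lemma 3 (Interpolation).** Let $m\le cn^2$.

(a) With probability at least $1-C/n$, for every $b\in\mathbb R^m$ there is a symmetric zero-diagonal $W$ with $x_t^\top Wx_t=b_t$ for all $t$ and

$$n\|W\|_2\le C\big(\|b\|_\infty+\|b\|_2/\sqrt n\big).$$

(b) Fix a symmetric $G$ and put $\rho=\sqrt{m/n}+\ln n$. With probability at least $1-C/n$, there is a symmetric zero-diagonal $W$ with $x_t^\top Wx_t=x_t^\top Gx_t$ for all $t$ and $n\|W\|_2\le C_0\rho\|G\|_{L_2}$. Here $C_0$ is universal.

*Proof.* See Appendix D.

## IV. Conclusion

For noiseless PSD models, the recovery guarantee of [1] extends to coherence $1/2$ with $O(rN)$ probes, and to no larger coherence. Beyond that point the cost of semidefinite sensing is governed by $\Gamma$. Our bounds match within a constant factor when $\Gamma\ge C\ln^2n$, and within $O(\ln^2n)$ otherwise. The exact order in the latter range remains open, including for RIS channels with $1\ll K\ll\ln N$.

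## Appendix

Notation introduced inside a proof is local to it. We use three standard facts.

**(F1)** If $\|G\|_{L_2}=1$, then $\mathbb E(x^\top Gx)^4\le81$ by Bonami's inequality [17], and $\Pr(|x^\top Gx|>\theta)\le Ce^{-c\theta}$ by the Hanson–Wright inequality [18].

**(F2)** A convex $L$-Lipschitz function $Z$ of independent signs satisfies $\Pr(|Z-\mathbb EZ|\ge\theta)\le Ce^{-c\theta^2/L^2}$. This is Talagrand's inequality [19].

**(F3)** Let $(f_t,g_t)$ be independent pairs of Rademacher vectors in $\mathbb R^p$ with $\mathbb Ef_tg_t^\top=0$. Then

$$\Big(\mathbb E\Big\|\sum_tb_tf_tg_t^\top\Big\|_2^2\Big)^{1/2}\le C\big(\sqrt p\,\|b\|_2+p\|b\|_\infty\big).$$

Indeed, for unit vectors $\alpha,\beta$ the variables $(\alpha^\top f_t)(\beta^\top g_t)$ are centered and uniformly subexponential. Bernstein's inequality and a union bound over two $1/4$-nets give the claim [18].

### A. Proof of Proposition 1

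(a) Every $Y\in\mathcal F$ has at least $r$ zero eigenvalues, so $\Gamma\ge r$.

For the upper bound, let $Q$ project onto $\ker M_\star$. Then $Q_{ii}\ge1/2$ and $\sum_{j\ne i}Q_{ij}^2=Q_{ii}(1-Q_{ii})\le1/4$. Hence the map

$$\lambda\mapsto\Big(Q_{ii}^{-2}\big(1-\textstyle\sum_{j\ne i}Q_{ij}^2\lambda_j\big)\Big)_{i\le n}$$

sends $[0,4]^n$ into itself. By Brouwer's theorem it has a fixed point $\lambda$. The matrix $Y=Q\operatorname{diag}(\lambda)Q$ then has unit diagonal and lies in $\mathcal F$.

We have $\|Y\|_F^2=\operatorname{tr}(Y\operatorname{diag}\lambda)=\sum_i\lambda_i$ and $n=\operatorname{tr}Y=\sum_i\lambda_iQ_{ii}$. Therefore

$$\|Y-I\|_F^2=\|Y\|_F^2-n=\sum_i\lambda_i(1-Q_{ii})\le4r .$$

(b) Write $k=k(u)$. For $Y\in\mathcal F$, the vector $z=Ye_1$ is feasible in the definition of $k$. Also $\|z\|_2^2=e_1^\top Y^2e_1\le\|Y\|_2$. Thus $\Gamma\ge(k-1)^2$. Together with $\Gamma\ge1$, this gives $\Gamma\ge k^2/4$.

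For the upper bound, assume $k<\infty$ and scale so that $u=(1,u')$. If $\|u'\|_2\ge1$, part (a) gives $\Gamma\le4$.

Otherwise let $(1,z')$ attain $k$, and put $Y_\beta=I+\beta(z'z'^\top)^\circ$. This is a correlation matrix for $\beta\in[0,1]$. The quantity $u'^\top Y_\beta u'$ is below $1$ at $\beta=0$, and at least $(z'^\top u')^2=1$ at $\beta=1$. Choose $\beta$ so that it equals $1$. Then $Y=[-u',I]^\top Y_\beta[-u',I]$ lies in $\mathcal F$. Since $\|Y_\beta u'\|_2^2\le\|Y_\beta\|_2\le k$,

$$\|Y-I\|_F^2\le(k-1)^2+2k\le4k^2.\qquad\blacksquare$$

### B. Proofs of Lemmas 1 and 2

*Lemma 1(a).* We use the usual decoupling identity. Let $\Sigma$ be a uniformly random diagonal sign matrix and put $Z=\Delta-\Sigma\Delta\Sigma$. Then $\mathbb EZ=\Delta^\circ$ and $\|Z\|_F\le2\|\Delta^\circ\|_F$.

The matrix $Z$ is within nuclear distance $2\|T\|_*$ of $L-\Sigma L\Sigma$, whose rank $j$ is at most $2k$. By Weyl's inequalities, the singular values of $Z$ after the first $j$ sum to at most $2\|T\|_*$. The first $j$ sum to at most $\sqrt{2k}\,\|Z\|_F$. Jensen's inequality finishes the proof.

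*Lemma 1(b).* Let $\Pi$ project onto the eigenvectors of $Y$ with eigenvalue at least $1/2$. At most $4R$ eigenvalues are smaller, so $\Delta-\Pi\Delta\Pi$ has rank at most $8R$. Both $\Pi$ and $2Y-\Pi$ are PSD and supported on the range of $Y$. Hence

$$\|\Pi\Delta\Pi\|_*=\langle\Pi,\Delta\rangle\le2\langle Y,\Delta\rangle\le4\sqrt R\,\|\Delta\|_{L_2}.$$

Apply (a) with $T=\Pi\Delta\Pi$. $\blacksquare$

*Lemma 2.* Consider the functions $q(x)=x^\top\Delta x$ that satisfy (5) and have $\|\Delta\|_{L_2}=1$. Let $\phi(a)=\min\{|a|,1\}$. By (F1) and the Paley–Zygmund inequality, $\Pr(|q|\ge1/2)\ge1/144$. So $\mathbb E\phi(q)\ge1/288$.

Put $Z=\sup_q\big(\mathbb E\phi(q)-\frac1m\sum_t\phi(q(x_t))\big)$, and let $\epsilon_t$ be independent signs. Write $q(x)=x^\top\Delta^\circ x+\operatorname{tr}\Delta$. Symmetrization, contraction and (F3) give

$$\mathbb EZ\le\frac2m\Big(16\sqrt R\;\mathbb E\Big\|\sum_t\epsilon_tx_tx_t^\top\Big\|_2+\sqrt m\Big)\le C\sqrt{Rn/m}.$$

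This is at most $10^{-3}$ once $m/(Rn)$ is large enough. By the bounded differences inequality, $Z\le2\cdot10^{-3}$ with probability at least $1-e^{-cm}$. In that event $\frac1m\sum_t|q(x_t)|\ge10^{-3}$ for all such $q$. $\blacksquare$

### C. Proofs of Theorem 1, Corollary 1 and Proposition 2

*Theorem 1.* Let $\Delta=M-M_\star$. By Lemma 2 it is enough to verify (5). If $n\le R$, this follows from $\|\Delta^\circ\|_*\le\sqrt n\|\Delta^\circ\|_F$.

Otherwise choose $Y\in\mathcal F$ with $\|Y-I\|_F^2\le R$. Since $M_\star Y=0$, the matrix $\Delta$ is PSD on the range of $Y$. Since $Y$ has unit diagonal,

$$\langle Y,\Delta\rangle=\operatorname{tr}\Delta+\langle Y-I,\Delta^\circ\rangle\le2\sqrt R\,\|\Delta\|_{L_2}.\tag{6}$$

Lemma 1(b) now gives (5).

If $M$ is consistent, (3) shows that $\Delta$ is diagonal and traceless. For any $Y\in\mathcal F$ we then have $\langle Y,M\rangle=0$, so $YM=0$ and $Y\Delta=0$. Finally $\Delta_{ii}=(Y\Delta)_{ii}=0$. $\blacksquare$

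*Corollary 1.* (a) Let $(A,w)$ match the readings. Take $Y'\in\mathcal F(A_\star)$ from Proposition 1(a), and set

$$\Delta=\begin{pmatrix}0&\frac12(w-w_\star)^\top\\ \frac12(w-w_\star)&A-A_\star\end{pmatrix},\qquad Y=\begin{pmatrix}0&0\\0&Y'\end{pmatrix}.$$

Then $\|Y-I\|_F^2\le R:=1+4r$, and $\Delta$ is PSD on the range of $Y$. Relation (6) still holds because $\Delta_{00}=0$. Lemmas 1(b) and 2 give $\|\Delta\|_{L_2}=0$. So $w=w_\star$, and $A=A_\star$ follows as in Theorem 1.

(b) Let $a=\sqrt\ell$ and $b=\sqrt{1-\ell}$. The vectors $(a,b,0,\dots,0)$ and $(b,a,0,\dots,0)$ both give the function $1+2ab\,x_1x_2$. So does the positive definite matrix

$$M_0=ab(e_1+e_2)(e_1+e_2)^\top+\frac{(a-b)^2}nI .$$

Quadratic forms on the hypercube form a space of dimension $\binom n2+1$. Hence one of them is nonzero and vanishes at all the probes. Adding a small multiple of it to $M_0$ gives a consistent matrix with a different function. $\blacksquare$

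*Proposition 2.* Let $j=\lfloor\frac12\log_2n\rfloor$ and $M_\star=uu^\top$, where

$$u=(1+j\epsilon,\ 1,\ \underbrace{\epsilon,\dots,\epsilon}_{j},\ 0,\dots,0),\qquad\epsilon>0 .$$

The first entry equals the sum of the others, so $k(u)=j+2$. Proposition 1(b) gives $\Gamma\ge c\ln^2n$.

Let $Y_0=I-e_1e_2^\top-e_2e_1^\top$, let $Q$ project onto $u^\perp$, and put $Y=QY_0Q\succeq0$. As $\epsilon\to0$ we have $Y\to Y_0$. Fix $\epsilon$ so that $\|Y-Y_0\|_F\le1/(2\sqrt{n+1})$. Then $\|Y-I\|_F^2\le4$.

Each probe is orthogonal to $u$ with probability $2^{-j-1}\ge1/(2\sqrt n)$. So with probability $1-o(1)$ some probe $x$ is orthogonal to $u$. Every consistent $M$ then satisfies $Mx=0$, and $\Delta=M-M_\star$ satisfies $\Delta x=0$. It follows that $|\Delta_{ii}|=|(\Delta^\circ x)_i|$, and so $\|\Delta\|_F\le\sqrt{n+1}\,\|\Delta^\circ\|_F$. Therefore

$$\langle Y,\Delta\rangle\le\langle Y_0,\Delta\rangle+\tfrac12\|\Delta^\circ\|_F\le4\|\Delta\|_{L_2}.$$

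Also $\Delta$ is PSD on $u^\perp$, which contains the range of $Y$. Lemmas 1(b) and 2 with $R=4$ give $\|\Delta\|_{L_2}=0$. $\blacksquare$

### D. Proof of Lemma 3

We may assume that $n$ is large. Let $p=\lfloor n/2\rfloor$, and let $f_t,g_t\in\{\pm1\}^p$ be the first and second blocks of $p$ coordinates of $x_t$. Define

$$X(\lambda)=\sum_t\lambda_tf_tg_t^\top,\qquad\mathcal B=\{b:\|b\|_\infty\le1,\ \|b\|_2\le\sqrt p\},$$

$$\Phi(\lambda)=\max_{b\in\mathcal B}\langle\lambda,b\rangle=\min_{\lambda=\lambda'+\lambda''}\big(\|\lambda'\|_1+\sqrt p\,\|\lambda''\|_2\big).$$

The norm $\Phi$ dominates $\|\cdot\|_2$ and equals $\|\cdot\|_1$ on $p$-sparse vectors. We will show that, with probability at least $1-C/n$,

$$\|X(\lambda)\|_*\ge cp\,\Phi(\lambda)\quad\text{for all }\lambda\in\mathbb R^m.\tag{7}$$

This implies (a). The left side of (7) is the support function of the compact convex set $\{(f_t^\top Bg_t)_t:\|B\|_2\le1\}$, so that set contains $cp\,\mathcal B$. Given $B$, take $W=\frac12\left(\begin{smallmatrix}0&B\\B^\top&0\end{smallmatrix}\right)$, padded with zeros if $n$ is odd.

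**Step 1: a fixed vector.** Fix $\lambda$ and an index set $J$ with $\lambda_J\ne0$. Condition on the probes outside $J$, and write $\mathbb E_J$ for the remaining expectation.

The variable $Z=\|X(\lambda)\|_*$ is convex in $(f_t)_{t\in J}$. Since $\|AB\|_*\le\|A\|_F\|B\|_F$, it is Lipschitz in these variables with constant $\sqrt p\,\|\lambda_J\|_2$. Its average over $(f_t)_{t\in J}$ has the same two properties in $(g_t)_{t\in J}$. Two applications of (F2) give

$$\Pr\big(|Z-\mathbb E_JZ|\ge\theta\big)\le C\exp\Big(-\frac{c\theta^2}{p\|\lambda_J\|_2^2}\Big).\tag{8}$$

Next let $b\in\mathcal B$ attain $\Phi(\lambda)$. By Cauchy–Schwarz and (F3),

$$p^2\Phi(\lambda)=\mathbb E\langle X(\lambda),X(b)\rangle\le Cp\,\big(\mathbb E\|X(\lambda)\|_*^2\big)^{1/2}.$$

By (8) with $J=\{1,\dots,m\}$, the variance of $\|X(\lambda)\|_*$ is at most $Cp\,\Phi(\lambda)^2$. For large $p$ we conclude that $\mathbb E\|X(\lambda)\|_*\ge2c_1p\,\Phi(\lambda)$ for all $\lambda$, where $c_1>0$ is universal.

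The matrix $X(\lambda_J)$ has a symmetric distribution, so $\mathbb E_JZ\ge\mathbb E\|X(\lambda_J)\|_*\ge2c_1p\,\Phi(\lambda_J)$. Now (8) yields

$$\Pr\big(\|X(\lambda)\|_*\le c_1p\,\Phi(\lambda_J)\big)\le C\exp\Big(-\frac{cp\,\Phi(\lambda_J)^2}{\|\lambda_J\|_2^2}\Big).\tag{9}$$

**Step 2: a uniform upper bound.** If $\|\lambda\|_2=1$, then $\mathbb E\|X(\lambda)\|_*\le\sqrt p\,(\mathbb E\|X(\lambda)\|_F^2)^{1/2}=p^{3/2}$. By (8), the norm exceeds $2p^{3/2}$ with probability at most $Ce^{-cp^2}$.

The Euclidean sphere has a $1/2$-net of size at most $5^m$. When $m/p^2$ is small enough, a union bound gives $\|X(\lambda)\|_*\le4p^{3/2}\|\lambda\|_2$ for all $\lambda$. Since also $\|X(\lambda)\|_*\le p\|\lambda\|_1$,

$$\|X(\lambda)\|_*\le4p\,\Phi(\lambda)\quad\text{for all }\lambda.\tag{10}$$

**Step 3: sparse vectors.** We claim that $\|X(\lambda)\|_*\ge c_2p\|\lambda\|_1$ for all $p$-sparse $\lambda$, where $c_2=\min\{1,c_1\}/8$. Normalize $\|\lambda\|_1=1$. Let $d=\lfloor p^{1/4}\rfloor$, and let $J$ omit the $d$ entries of largest magnitude.

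Suppose first that $\|\lambda_J\|_1\le1/4$. By Hoeffding's inequality, with probability at least $1-C/n$, all inner products $f_t^\top f_{t'}$ and $g_t^\top g_{t'}$ with $t\ne t'$ have magnitude at most $p^{2/3}$. By Gershgorin's theorem, any $d$ of the $f_t$ then have Gram matrix $\succeq\frac p2I$, and likewise for the $g_t$. Hence

$$\|X(\lambda)\|_*\ge\tfrac p2\|\lambda_{J^c}\|_1-p\|\lambda_J\|_1\ge p/8 .$$

The remaining vectors have $\Phi(\lambda_J)>1/4$ and $\|\lambda_J\|_2^2\le1/d$. By (9), each satisfies $\|X(\lambda)\|_*\ge c_1p/4$, except with probability $Ce^{-cpd}$. This set of vectors contains an $\ell_1$-net of mesh $c_1/8$ and size at most $m^pe^{Cp}\le e^{Cp\ln p}$. Since $d\gg\ln p$, a union bound covers the net. The inequality $\|X(\cdot)\|_*\le p\|\cdot\|_1$ then proves the claim.

**Step 4: general vectors.** Normalize $\Phi(\lambda)=1$, and now let $J$ omit the $p$ entries of largest magnitude. Those entries have $\ell_1$ norm at most $1$, so $\|\lambda_J\|_\infty\le1/p$. It follows that $\|\lambda_J\|_2\le p^{-1/2}$. Otherwise $\sqrt p\,\lambda_J/\|\lambda_J\|_2$ would lie in $\mathcal B$ and give $\Phi(\lambda)>1$.

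Let $\eta=c_2/16$. If $\Phi(\lambda_J)\le\eta$, then Step 3 and (10) give

$$\|X(\lambda)\|_*\ge c_2p(1-\eta)-4p\eta\ge c_2p/2 .$$

By (9), each remaining vector satisfies $\|X(\lambda)\|_*\ge c_1\eta p$, except with probability $Ce^{-c\eta^2p^2}$. This set contains a $\Phi$-net of mesh $c_1\eta/8$ and size at most $e^{Cm}$. When $m/p^2$ is small enough, a union bound and (10) give $\|X(\lambda)\|_*\ge c_1\eta p/2$ on the whole set.

The failure probabilities in Steps 2–4 sum to at most $C/n$. This proves (7), and hence (a).

**Part (b).** We may assume $\|G\|_{L_2}=1$. Put $b_t=x_t^\top Gx_t$. By (F1) and a union bound, $\|b\|_\infty\le C\ln n$ except with probability $1/n$. By (F1) and Chebyshev's inequality, $\|b\|_2^2\le2m+n$ except with probability $81/n$. Part (a) holds for all $b$ at once, so it applies to this one. $\blacksquare$

### E. Proof of Theorem 2

**Step 1: a separating direction.** If $\mathcal F$ is empty, set $E=0$. Otherwise let $Y_0$ be the point of $\mathcal F$ nearest to $I$, and set $E=(Y_0-I)/\sqrt\Gamma$. In both cases $E$ has zero diagonal, $\|E\|_F\le1$, and $E$ does not depend on the probes. By convexity of $\mathcal F$,

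$$\langle E,Y\rangle=\langle E,Y-I\rangle\ge\sqrt\Gamma\quad\text{for all }Y\in\mathcal F .$$

**Step 2: hiding it from the probes.** Apply Lemma 3(b) to $E-I/n$, whose $L_2$ norm is at most $\sqrt3$. With the resulting $W$, put $H=E-I/n-W$. Then $x_t^\top Hx_t=0$ for all $t$, and $\operatorname{tr}H=-1$.

Every $Y\in\mathcal F$ has $\|Y\|_*=n$, so

$$\langle H,Y\rangle\ge\sqrt\Gamma-1-\sqrt3\,C_0\big(\sqrt{m/n}+\ln n\big)>0.\tag{11}$$

The last inequality uses $m\le cn\Gamma$ and $\Gamma\ge C\ln^2n$.

**Step 3: restoring positivity.** We claim that $H+D+\alpha M_\star\succ0$ for some traceless diagonal $D$ and some $\alpha\ge0$.

Suppose not, and separate this convex family from the open cone of positive definite matrices. We obtain a nonzero $Y\succeq0$ with $\langle Y,H+D+\alpha M_\star\rangle\le0$ for all such $D$ and $\alpha$. Varying $D$ shows that $Y$ has constant diagonal, which we scale to $1$. Letting $\alpha\to\infty$ gives $\langle Y,M_\star\rangle\le0$, so $YM_\star=0$. Thus $Y\in\mathcal F$ and $\langle Y,H\rangle\le0$. This is impossible, by (11) or because $\mathcal F$ is empty.

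We may take $\alpha>0$. Then $M=M_\star+(H+D)/\alpha$ is positive definite and consistent, and $\operatorname{tr}M=\operatorname{tr}M_\star-1/\alpha$. The trace is the mean of the function over the hypercube. So $M$, and every consistent matrix of no larger trace, defines the wrong function. $\blacksquare$

### F. Proof of Theorem 3

Scale so that $S=1$. Assumption 1 forces $N\ge64$, and it gives

$$v_j^\top(VV^\top)^{-1}v_j\le\frac1{2\sqrt N}\quad(j\ge1),\qquad\kappa:=v_0^\top(VV^\top)^{-1}v_0\le4K.\tag{12}$$

(a) By Theorem 1, it suffices to show $\min\{\Gamma,n\}\le C\min\{1+K^2,N\}$. If $\kappa>\sqrt N$, then $K^2\ge N/16$ and this is immediate.

Otherwise put $z'=V^\top(VV^\top)^{-1}v_0$. Then $Vz'=v_0$ and $\|z'\|_2^2=\kappa$. By (12) and Cauchy–Schwarz, $z_j'^2\le1/2$. Let $\Lambda$ be diagonal with entries $(1-z_j'^2)^{1/2}$.

Since $\frac12I\preceq\Lambda^2\preceq I$, the matrix $\Lambda V^\top V\Lambda$ has coherence at most $1/\sqrt N$. Proposition 1(a) gives a correlation matrix $Y'$ with $V\Lambda Y'=0$ and $\|Y'-I\|_F^2\le8$. With $z=(1,-z')$, the matrix

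$$Y=zz^\top+\begin{pmatrix}0&0\\0&\Lambda Y'\Lambda\end{pmatrix}$$

lies in $\mathcal F(M_\star)$ and satisfies $\|Y-I\|_F\le1+\kappa+\sqrt8$. Hence $\Gamma\le C(1+K^2)$.

(b) For $Y\in\mathcal F$, write $Ye_0=(1,z')$. Then $h_0+\sum_{j\ge1}h_jz_j'=0$, so $\|z'\|_2^2\ge K$. Thus $\|Y\|_2\ge\|Ye_0\|_2^2\ge1+K$, and $\Gamma\ge K^2$. Apply Theorem 2.

(c) Take $\rho$ from Lemma 3(b), and let $a=c_3K/\rho$ with $c_3=\min\{1/16,1/(24C_0)\}$. If $a<1$, the right side of (4) is at least $1$ for a suitable $C$, and $M_\star$ itself works. Assume $a\ge1$, so that $1\le a\le K/16$.

Write $x=(x_0,x')$ and $g(x')=\sum_{j\ge1}h_jx_j$. Since $\mathbb E|g|^2=1$, we can fix $\xi\in\{\pm1\}^N$ with $|g(\xi)|\le1$. Let $G$ be the zero-diagonal matrix whose form on the hypercube is

$$x^\top Gx=3\big(|g(x')|^2-1\big)+a\Big(\frac{(\xi^\top x')^2}N-1\Big).$$

Then $\|G\|_{L_2}\le\sqrt2(3+a)\le6a$. Lemma 3(b) supplies a zero-diagonal $W$ that agrees with $G$ at the probes and has $n\|W\|_2\le K/4$.

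Put $\sigma=3K/4-3-a\ge K/2$, and define $\widehat M$ by

$$x^\top\widehat Mx=\Big|\frac{h_0x_0}2+2g(x')\Big|^2+\frac aN(\xi^\top x')^2+x^\top\Big(\frac\sigma nI-W\Big)x .$$

All three terms are PSD forms. On the hypercube their sum equals $s(x)+x^\top(G-W)x$. Hence $\widehat M$ is consistent and has the same trace as $M_\star$.

Let $\hat x$ maximize this form over the hypercube, and put $\gamma=\xi^\top\hat x'/N$. Compare $\hat x$ with $(1,\xi)$. Since $|g|\le\sqrt N$ and $K\le N$,

$$aN(1-\gamma^2)\le\big(\sqrt K/2+2\sqrt N\big)^2+K/2\le7N .$$

Thus $\|\hat x'-\gamma\xi\|_2^2=N(1-\gamma^2)\le7N/a$, and $|g(\hat x')|\le1+\sqrt{7N/a}$. It follows that

$$s(\hat x)\le3\,(K+1+7N/a).$$

On the other hand, choose $x_j=\operatorname{sgn}\operatorname{Re}(e^{-i\theta}h_j)$ and average over $\theta$. This gives

$$\max_xs(x)\ge\Big(\frac2\pi\sum_j|h_j|\Big)^2\ge\frac N5 .$$

Dividing the two bounds proves (4).

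(d) By (12), $A_\star=V^\top V$ has rank two and coherence at most $1/2$. A consistent matrix with $M_{00}=\mathtt{SNR}_0$ yields a pair $(A,w)$ with $A\succeq0$ that matches the readings of (2). Corollary 1(a) shows that this matrix is $M_\star$. $\blacksquare$

## References

[1] S. Dinh-Van, N. P. Tran, and M. D. Higgins, "Near-optimal reconfigurable intelligent surface configuration: Blind beamforming with sensing," arXiv:2511.05132.

[2] S. Ren, K. Shen, Y. Zhang, X. Li, X. Chen, and Z.-Q. Luo, "Configuring intelligent reflecting surface with performance guarantees: Blind beamforming," arXiv:2112.02285.

[3] Y. Zhang, K. Shen, S. Ren, X. Li, X. Chen, and Z.-Q. Luo, "Configuring intelligent reflecting surface with performance guarantees: Optimal beamforming," arXiv:2112.02260.

[4] G. Yan, L. Zhu, and R. Zhang, "Power measurement enabled channel autocorrelation matrix estimation for IRS-assisted wireless communication," *IEEE Trans. Wireless Commun.*, 2025.

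[5] E. J. Candès and X. Li, "Solving quadratic equations via PhaseLift when there are about as many equations as unknowns," *Found. Comput. Math.*, 2014.

[6] R. Kueng, H. Rauhut, and U. Terstiege, "Low rank matrix recovery from rank one measurements," *Appl. Comput. Harmon. Anal.*, 2017.

[7] G. Huang and S. Li, "Low-rank matrix recovery via heavy-tailed quadratic sampling," arXiv:2607.08671.

[8] F. Krahmer and Y.-K. Liu, "Phase retrieval without small-ball probability assumptions," arXiv:1604.07281.

[9] F. Krahmer and D. Stöger, "Complex phase retrieval from subgaussian measurements," arXiv:1906.08385.

[10] A. D. McRae, "Phase retrieval and matrix sensing via benign and overparametrized nonconvex optimization," arXiv:2505.02636.

[11] J. Saunderson, V. Chandrasekaran, P. A. Parrilo, and A. S. Willsky, "Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting," arXiv:1204.1220.

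[12] C. Delorme and S. Poljak, "Combinatorial properties and the complexity of a max-cut approximation," *European J. Combin.*, 1993.

[13] S. Mendelson, "Learning without concentration," *J. ACM*, 2015.

[14] A. E. Litvak, A. Pajor, M. Rudelson, and N. Tomczak-Jaegermann, "Smallest singular value of random matrices and geometry of random polytopes," *Adv. Math.*, 2005.

[15] P. Wojtaszczyk, "Stability and instance optimality for Gaussian measurements in compressed sensing," *Found. Comput. Math.*, 2010.

[16] A. S. Bandeira, A. Maillard, S. Mendelson, and E. Paquette, "Fitting an ellipsoid to a quadratic number of random points," arXiv:2307.01181.

[17] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge Univ. Press, 2014.

[18] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[19] M. Ledoux, *The Concentration of Measure Phenomenon*. Amer. Math. Soc., 2001.
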